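# Identifiability of dynamical networks: how many excitation signals are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear dynamical network of known topology in which only some of the $L$ nodes are measured. Bazanella, Gevers, Hendrickx and Parraga characterized its generic identifiability by vertex-disjoint paths, assuming that $L$ uncorrelated signals are applied, one per node. We still act on every node, but let the nodes share $k$ signals through a known mixing matrix. We define a bottleneck ratio $\gamma$ from the numbers of vertex-disjoint paths to the measured nodes, and prove that their condition remains necessary and sufficient, for almost every mixing matrix, as soon as $k\ge 2\gamma+1$. The identifiability obtained is global, and the graph and the measured set are arbitrary. Conversely, if $k<\gamma$, no mixing matrix makes the network generically identifiable from its response at one frequency. The factor 2 between these bounds cannot be reduced. In particular, if the degrees are bounded and the path condition is met by paths of bounded length, a number of signals independent of $L$ suffices. We also extend the sufficiency result, with a modified ratio, to networks in which only some nodes can be excited.

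## I. INTRODUCTION

The subject of this paper is the amount of excitation needed to identify a network of linear time-invariant systems. The network is a known directed graph, each edge carries an unknown transfer function, and a subset of the nodes is measured.

The main theorem of [1] states that the transfer functions leaving a node are generically identifiable if and only if its out-neighbors can all be joined to measured nodes by vertex-disjoint paths. It was extended to single edges in [2], and a counterpart for all nonzero values of the transfer functions was given in [3]. These results use one independent signal per node. The case where all nodes are measured is treated in [4], [5].

Later work lets both the excited and the measured set be partial. It provides necessary conditions, sufficient conditions, rank tests and results for special classes [6]–[10]. In that setting, generic local identifiability does not imply generic global identifiability [11]. Moreover, when each signal drives one node, every node incident to an edge must be excited or measured [6]. A connected network with $L$ nodes and $p$ sensors then needs at least $L-p$ signals.

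This barrier disappears if a signal may drive several nodes. Using $k$ shared signals amounts to performing $k$ experiments with one signal generator, so it is of interest to keep $k$ small. We ask the following questions.

1. Does the path condition of [1] remain valid with far fewer than $L$ signals?
2. Which feature of the graph determines how many are needed?
3. Can this number be estimated efficiently, and when is it independent of $L$?
4. What remains true if some nodes cannot be excited?

Two other contributions are close to these questions. For general differential models, [12] computes the number of experiments needed for local identifiability by an algebraic algorithm, and shows that one more suffices for global identifiability. We use this last idea. In [13], the number of matrix-vector products needed to recover a sparse matrix is related to the degeneracy of its pattern; there the data are linear in the unknowns and the products are fully observed. We know of no earlier graph characterization, even up to a constant factor, of the number of shared signals needed in an arbitrary partially measured network.

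Section II states the problem, and Section III presents three examples. Section IV defines the bottleneck ratio $\gamma$ and shows that, at a single frequency, at least $\gamma$ signals are needed. Section V shows that any $k\geq 2\gamma+1$ suffices and that the factor 2 is optimal. It also bounds the number of signals through a linear program. This answers questions 1 to 3. Section VI gives a sufficient condition for question 4, and Section VII concludes. The longer proofs are in the Appendix.

## II. STATEMENT OF THE PROBLEM

The nodes form the set $V=\{1,\dots,L\}$. An edge from $i$ to $j\ne i$ carries the transfer function $G_{ji}$. A matrix is *consistent* with the graph if it vanishes at all other positions. The network model is

$$w(t)=G^0(q)w(t)+Ks(t),\qquad y(t)=Cw(t). \tag{1}$$

Here $q^{-1}$ is the delay operator, $s(t)$ has $k$ components, $K$ is an $L\times k$ **mixing matrix**, and $C$ selects the set $\mathcal C$ of $p$ measured nodes. The model of [1] is the case $K=I_L$.

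**Standing assumptions.**

- The graph, $K$ and $C$ are known, and all the transfer functions on the edges are unknown. To exclude a trivial case, some edge ends in a measured node.
- $G^0$ is proper and rational, and $T^0=(I-G^0)^{-1}$ is proper and stable.
- The signals $s(t)$ are known and rich enough for $CT^0(q)K$ to be identified exactly.

We use the notion of genericity of [2]. Each true transfer function is a free real gain times a nonzero proper rational function, which may have further free parameters. A property is *generic* if it holds outside a set of parameters of measure zero. A nonzero polynomial in the entries of $G^0(z)$ is then generically a nonzero function of $z$, as one sees by fixing $z$ and varying the gains.

A set of transfer functions is *generically identifiable* if, generically, it takes its true value in every rational network consistent with the graph that gives the same $CT^0K$. No bound is placed on the orders of these competing networks.

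To compare experiments we also work at a single frequency, as in [7]. Then $G$ is a complex matrix consistent with the graph, and we write

$$T=(I-G)^{-1},\qquad P=CT.$$

We call $K$ **informative** if, for almost all $G$ and for every consistent $\tilde G$ with $I-\tilde G$ invertible,

$$C(I-\tilde G)^{-1}K=PK\quad\Longrightarrow\quad C(I-\tilde G)^{-1}=P. \tag{2}$$

An informative $K$ thus reveals as much as $L$ independent signals. Any $K$ that makes the whole network generically identifiable at a single frequency is informative. We denote by $k^*\le L$ the smallest number of columns of an informative matrix, real or complex.

Our sufficient conditions hold both for transfer functions and at a single frequency. Our lower bounds concern $k^*$, that is, the single-frequency problem.

## III. MOTIVATING EXAMPLES

**Example 1.** Let all nodes be measured, so that $Q=TK$ is known. Its rows satisfy $Q_v-K_v=\sum_u G_{vu}Q_u$. This determines the edges entering $v$ when the rows $Q_u$ of its in-neighbors are independent. For generic $K$, it therefore suffices that $k$ be the largest in-degree.

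**Example 2.** Let $m$ sources feed one hub, which feeds $p\geq m$ measured sinks. There are $m+p$ unknowns and $pk$ equations, so a count suggests that $k=2$ might do. However, the edges leaving the sources affect the data only through the $k$ responses of the hub, and $k\ge m$ is needed. Bottlenecks inside the graph therefore matter.

**Example 3.** Take $2\ell-1$ measured sinks and two groups $A_1,A_2$ of $\ell$ nodes, each node having an edge to every sink. For $j=1,2$, add $m$ sources, each having an edge to every node of $A_j$. The path condition of [1] holds at every node.

The columns of $P$ indexed by $A_1$ and by $A_2$ generically span two $\ell$-dimensional subspaces of $\mathbb C^{2\ell-1}$. These share a vector $f\neq0$. If $k<2m$, there is a nonzero vector $\lambda$, supported on the sources, with $\lambda^TK=0$. We can change the edges leaving each source $i$ so that column $i$ of $P$ changes by $\lambda_i f$. Since sources have no incoming edges, no other column changes, and $PK$ is unchanged. Hence $k^*\ge 2m$.

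In the last example, all $2m$ sources compete for the direction $f$, although no node of the graph represents that direction. We shall prove that such hidden bottlenecks never cost more than a factor 2, plus rounding and one signal.

## IV. BASIC RESULTS

**Notations and definitions:**

- $N_i^+$ and $N_i^-$ are the sets of out-neighbors and in-neighbors of $i$. We set $d_i^+=|N_i^+|$ and $d=\max_i d_i^+$.
- $b(A)$ is the largest number of vertex-disjoint paths from the node set $A$ to $\mathcal C$. Paths with one node are allowed, and disjointness includes the end points.
- $h(A,B)=b(A)+b(B)-b(A\cup B)$ is the *overlap* of $A$ and $B$: the number of paths lost when the two sets must be routed together.
- $P_v$ is column $v$ of $P$, and $\Phi(A)$ is the span of the $P_v$ with $v\in A$.
- $Q_j$ is row $j$ of a matrix $Q$, and $e_a$ is the $a$-th unit vector.

For a list of node sets $N_1,\dots,N_m$, let

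$$\gamma(N_1,\dots,N_m)=\max_{B\subseteq V:\ b(B)>0}\ \frac{1}{b(B)}\sum_{j=1}^m h(N_j,B). \tag{3}$$

The **bottleneck ratio** of the network is $\gamma=\gamma(N_1^+,\dots,N_L^+)$. It depends only on the graph and on $\mathcal C$.

We rely on the following known facts. The first is Menger's theorem; for the second, see [1], [2], [14].

**Lemma 4.1.** Let $A$ be a set of nodes.

1. $b(A)$ is the smallest size of a node set that meets every path from $A$ to $\mathcal C$.
2. $\dim\Phi(A)\le b(A)$ for every consistent $G$ with $I-G$ invertible. Equality holds for almost all $G$, and when the entries of $G$ on the edges are independent indeterminates.

In the cases of equality it follows that

$$h(A,B)=\dim\big(\Phi(A)\cap\Phi(B)\big). \tag{4}$$

**Lemma 4.2.** If $K$ is informative, then for almost all $G$ and every consistent $\Delta$,

$$P\Delta TK=0\quad\Longrightarrow\quad P\Delta=0.$$

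**Proof:** The differential of $G\mapsto CTK$ is $\Delta\mapsto P\Delta TK$. Take $G$ at which (2) holds and this differential has maximal rank. By the constant rank theorem, each $\Delta$ in its kernel is tangent to a curve through $G$ on which $CTK$ is constant. By (2), $CT$ is constant on that curve. Thus $P\Delta T=0$, and $T$ is invertible. ∎

**Theorem 4.1.** If $k<\gamma$, no $L\times k$ matrix is informative.

**Proof:** Let $K$ be informative, and take $G$ satisfying (4) and Lemma 4.2. Fix $B$. The matrices $P\Delta$ whose columns lie in $\Phi(B)$ form a space of dimension $\sum_i h(N_i^+,B)$. Multiplication by $TK$ maps it injectively into the space of $p\times k$ matrices with columns in $\Phi(B)$, which has dimension $k\,b(B)$. Hence $k\ge\gamma$. ∎

## V. PATH-BASED RESULTS

We now show that the obstruction of Theorem 4.1 is, up to a factor 2, the only one.

**Theorem 5.1.** Let $k\ge2\gamma+1$. Then almost every real $L\times k$ matrix $K$ is informative. Moreover, for almost every such $K$, the transfer matrix $CT^0(q)K$ generically determines $CT^0(q)$.

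**Proof:** see Appendix.

The proof shows that an ambiguity in the linearized problem forces a set $B$ whose ratio in (3) exceeds $k/2$. This set is obtained as the fixed point of a decreasing iteration. The proof also shows that $P$ is a rational function of $K$ and $PK$.

Our main result follows.

**Theorem 5.2.** Under the standing assumptions, let $k\ge\min\{L,\,2\gamma+1\}$. For almost every real $L\times k$ matrix $K$ and every node $i$, the transfer functions leaving $i$ are generically identifiable if and only if there are $d_i^+$ vertex-disjoint paths from $N_i^+$ to the measured nodes. In addition,

$$\gamma\ \le\ k^*\ \le\ \lceil2\gamma\rceil+1. \tag{5}$$

**Proof:** The data generically determine $CT^0(q)$. This follows from Theorem 5.1 if $k\ge2\gamma+1$, and from $K$ having full row rank if $k\ge L$. Conversely, $CT^0(q)$ determines the data. So the identifiable transfer functions are generically the same as for $K=I_L$, and the main theorem of [1] gives the path condition. The bounds (5) are Theorems 4.1 and 5.1. ∎

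As an illustration, take a directed ring with $L=p\ell$ nodes in which every $\ell$-th node is measured. Cut it into segments of $\ell$ nodes, each ending at a measured node. Then $b(B)$ is the number of segments that meet $B$, and $\sum_i h(N_i^+,B)=\ell\,b(B)$. Hence $\gamma=\ell$. The whole ring is generically identifiable from $2\ell+1$ shared signals, however large $p$ is. Signals applied to single nodes would have to number at least $p(\ell-1)$.

Neither multiplicative constant in (5) can be improved.

**Theorem 5.3.** If all nodes are measured, then $k^*=\gamma$. On the other hand, for every $\ell\geq1$ there is an acyclic network that satisfies the path condition at every node and has

$$\gamma\le\ell^2+3\ell,\qquad k^*\ge2\ell^2.$$

**Proof:** see Appendix.

The definition of $\gamma$ involves all node sets. We next give a bound that can be read from the path families of [1] themselves.

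A *routing* assigns to each node $i$ a family $\mathcal P_i$ of $b(N_i^+)$ vertex-disjoint paths from $N_i^+$ to $\mathcal C$. The families may be chosen at random. The *load* of a node is the expected number of families that contain it. The **congestion** $\kappa$ is the smallest value, over all routings, of the largest load.

This number is the value of a linear program of polynomial size. For each $i$ one takes a flow of value $b(N_i^+)$ from $N_i^+$ to $\mathcal C$ with unit node capacities, and one minimizes the largest total flow through a node. Indeed, each such flow is an average of integer flows, and each of these contains a family of disjoint paths.

**Theorem 5.4.** We have $\gamma\le2\lceil\kappa\ln(2d)\rceil$ and

$$\kappa\ \le\ k^*\ \le\ 4\lceil\kappa\ln(2d)\rceil+1. \tag{6}$$

The logarithm cannot be removed: for $d=2,4,8,\dots$ there are networks with $\kappa\le4$ and $k^*\ge1+\log_2d$.

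**Proof:** see Appendix.

Thus the existence of the disjoint paths decides what can be identified, and the overlap between the families of different nodes governs the number of signals.

**Corollary 5.1.** Suppose that all in-degrees and out-degrees are at most $\delta$, and that the path condition is met at every node by paths with at most $\ell$ edges. Then the whole network is generically identifiable from

$$4\big\lceil(\ell+1)\delta^{\ell+1}\ln(2\delta)\big\rceil+1$$

signals, for almost every real mixing matrix and regardless of $L$.

**Proof:** If $\mathcal P_i$ contains $v$, then a walk with between $1$ and $\ell+1$ edges leads from $i$ to $v$. Hence $\kappa\le(\ell+1)\delta^{\ell+1}$, and Theorems 5.2 and 5.4 apply. ∎

## VI. A RESULT FOR PARTIAL EXCITATION

Suppose now that only the nodes of a set $\mathcal R$ can be excited. Let $P_{\mathcal R}$ consist of the corresponding columns of $P$. The works [6]–[9] ask what can be deduced from $P_{\mathcal R}$, which is obtained with $|\mathcal R|$ independent signals. With an $|\mathcal R|\times k$ mixing matrix $K$, the data are only $P_{\mathcal R}K$.

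For $j\in\mathcal R$, let $N_j^{\mathcal R}$ be the set of end points of the walks from $j$ that have at least one edge and no interior node in $\mathcal R$. Let $\gamma_{\mathcal R}$ be the ratio (3) of the list $(N_j^{\mathcal R})_{j\in\mathcal R}$. For $\mathcal R=V$ this is $\gamma$.

**Theorem 6.1.** Let $k\ge2\gamma_{\mathcal R}+1$. For almost every real $|\mathcal R|\times k$ matrix $K$, the data $P_{\mathcal R}K$ generically determine $P_{\mathcal R}$, both at a single frequency and as a transfer matrix.

**Proof:** see Appendix.

Every condition for generic identifiability from the pattern $(\mathcal R,\mathcal C)$ therefore remains valid with $k\geq2\gamma_{\mathcal R}+1$ generically mixed signals. We do not claim a matching lower bound when $\mathcal R\ne V$.

## VII. CONCLUSIONS

The path condition of [1] was obtained with as many independent signals as nodes. We have shown that, when every node can be acted on, it holds unchanged with $\lceil2\gamma\rceil+1$ generically mixed signals. At a single frequency, fewer than $\gamma$ signals never suffice, and the factor 2 is optimal. The congestion of the path families gives an efficiently computable estimate, accurate up to a factor logarithmic in the largest out-degree.

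We have not determined $k^*$ exactly, nor the complexity of computing $\gamma$. Lower bounds that account for rationality or known orders, a matching lower bound under partial excitation, and the effect of mixing on the estimation variance are also left open.

## VIII. APPENDIX

We first prove two lemmas of linear algebra, then the key proposition, and then the theorems.

Differentiating a generic linear dependence to obtain a factor 2 is a device from the theory of matrix spaces of bounded rank [15], [16]. Our use of dominant eigenvalues is an algebraic analogue of majority decoding [17]. The bound on $\gamma$ in Theorem 5.4 adapts the region-growing argument of [18].

Let $\mathbb F$ be a field of characteristic zero. An element of $\mathbb F$ is a *dominant eigenvalue* of $M\in\mathbb F^{k\times k}$ if it is a root of the characteristic polynomial with multiplicity greater than $k/2$. There is at most one, and we denote it by $\mu(M)$.

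**Lemma 8.1.** If every matrix in a linear space has a dominant eigenvalue, then $\mu$ is linear on that space.

**Proof:** Take $M,M'$ in the space, and factor

$$\det(tI-M-xM')=\prod_l\chi_l(t,x)^{n_l}$$

into distinct irreducible polynomials that are monic in $t$. For all but finitely many $x\in\mathbb F$, the polynomial $\prod_l\chi_l(\cdot,x)$ has simple roots. Since $M+xM'$ has a dominant eigenvalue, some $n_l$ exceeds $k/2$.

The determinant has total degree $k$, so this $\chi_l$ has total degree one, say $\chi_l=t-\alpha-\beta x$. Hence $\mu(M+xM')=\alpha+\beta x$ for every $x$. A function that is affine on every line and vanishes at $0$ is linear. ∎

**Lemma 8.2.** Let $g_1,\dots,g_\rho\in\mathbb F^p$ be linearly independent, and let $\varphi_1,\dots,\varphi_\rho\in\mathbb F^p$ be arbitrary. Let $\Gamma_1,\dots,\Gamma_\rho\in\mathbb F^{k\times k}$ have no dominant eigenvalue. Then the $p\times k$ matrices

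$$g_l\,\xi\,\Gamma_l-\varphi_l\,\xi,\qquad 1\le l\le\rho,\quad \xi\in\mathbb F^{1\times k},$$

span a space of dimension at least $k\rho/2$.

**Proof:** Let $E_l$ be the span of $g_1,\varphi_1,\dots,g_l,\varphi_l$, with $E_0=0$, and let $t_l=\dim E_l-\dim E_{l-1}$. The matrices with index below $l$ have their columns in $E_{l-1}$. Adding those with index $l$ therefore increases the dimension by at least the rank of

$$\xi\mapsto\bar g_l\,\xi\,\Gamma_l-\bar\varphi_l\,\xi,$$

where bars denote classes modulo $E_{l-1}$.

If $t_l=2$, this map is injective and has rank $k$. If $t_l=1$, then $\bar g_l$ and $\bar\varphi_l$ are multiples $\alpha,\beta$, not both zero, of one nonzero vector. The rank is then that of $\alpha\Gamma_l-\beta I$, which is at least $k/2$.

In all cases the increase is at least $kt_l/2$. Finally, $\sum_lt_l=\dim E_\rho\ge\rho$. ∎

**Proposition 8.1.** Let $N_1,\dots,N_m$ be node sets, let $\gamma'=\gamma(N_1,\dots,N_m)$, and let $k\ge2\gamma'$. Let the entries of $G$ on the edges and the entries of an $m\times k$ matrix $Q$ be independent indeterminates, and let $\mathbb F=\mathbb R(G,Q)$. Call $X\in\mathbb F^{L\times m}$ *admissible* if its $j$-th column is supported in $N_j$ for each $j$. Then, for admissible $X$,

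$$PXQ=0\quad\Longrightarrow\quad PX=0.$$

**Proof:** If $\gamma'=0$, then $PX=0$ for all admissible $X$. We therefore assume $\gamma'>0$. All spans are taken over $\mathbb F$.

For a subspace $\Phi=\Phi(B)$, let $\mathcal X(\Phi)$ be the space of admissible $X$ such that all columns of $PX$ lie in $\Phi$. Put

$$\mathcal I(\Phi)=\{PXQ:\ X\in\mathcal X(\Phi)\}.$$

By (3) and (4),

$$\dim\{PX:\ X\in\mathcal X(\Phi)\}=\sum_jh(N_j,B)\le\gamma'\dim\Phi. \tag{7}$$

A *$\Phi$-witness* for $f\in\mathbb F^p$ is a list $X_1,\dots,X_k\in\mathcal X(\Phi)$ such that

$$PX_aQ=f\,e_a^T,\qquad a=1,\dots,k. \tag{8}$$

Given a witness, we attach two $k\times k$ matrices to each node $v$. Row $a$ of $M_v$ is row $v$ of $TX_aQ$, and row $a$ of $D_v$ is row $v$ of $X_aQ$. From $T=I+GT$ and (8) we get

$$M_v=D_v+\sum_{u\in N_v^-}G_{vu}M_u,\qquad M_c=f_cI\quad(c\in\mathcal C), \tag{9}$$

where the entries of $f$ are indexed by $\mathcal C$.

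The rows of $D_v$ lie in the span of the $Q_j$ with $v\in N_j$. If $P_v\ne0$, taking $B=\{v\}$ in (3) shows that there are at most $\gamma'$ such indices $j$. Hence

$$\operatorname{rank}D_v\le k/2\qquad\text{whenever }P_v\ne0. \tag{10}$$

The *local space* of the witness at $v$ is the span of $D_v$ and of the $M_u$ with $u\in N_v^-$. It contains $M_v$.

Let $H(\Phi)$ be the set of nodes $v$ such that, for some $\Phi$-witness of some vector, the local space at $v$ contains a matrix with no dominant eigenvalue. Enlarging $\Phi$ only adds witnesses, so

$$\Phi\subseteq\Phi'\quad\Longrightarrow\quad H(\Phi)\subseteq H(\Phi'). \tag{11}$$

*Step 1: a vector $f$ that has a $\Phi$-witness lies in $\Phi(H(\Phi))$.*

Define $\eta\in\mathbb F^L$ by $\eta_v=\mu(M_v)$ if $M_v$ has a dominant eigenvalue, and $\eta_v=0$ otherwise. By (9) we have $C\eta=f$. Since $C=P(I-G)$,

$$f=\sum_v\Big(\eta_v-\sum_{u\in N_v^-}G_{vu}\eta_u\Big)P_v.$$

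Consider a node $v\notin H(\Phi)$ with $P_v\ne0$. Lemma 8.1 applies to the local space at $v$, so by (9) the coefficient of $P_v$ equals $\mu(D_v)$. A nonzero dominant eigenvalue would give $\operatorname{rank}D_v>k/2$, contrary to (10). This coefficient is therefore zero, which proves the claim.

*Step 2: a counterexample produces a fixed point with small $\mathcal I(\Phi)$.*

Suppose that $X$ is admissible, $PXQ=0$ and $PX\ne0$. Set

$$B_0=V,\qquad B_{t+1}=H(\Phi(B_t)).$$

Since $B_1\subseteq B_0$, (11) shows that these sets are decreasing. They become equal to a set $B$ with $B=H(\Phi(B))$.

We show by induction that $X\in\mathcal X(\Phi(B_t))$ for all $t$. This is clear for $t=0$. Assume it for $t$, and differentiate $PXQ=0$ with respect to $Q_{ja}$. As $P$ does not depend on $Q$,

$$P\Big(-\frac{\partial X}{\partial Q_{ja}}\Big)Q=(PXe_j)\,e_a^T.$$

The matrix $\partial X/\partial Q_{ja}$ is admissible. The space $\Phi(B_t)$ is spanned by vectors that do not depend on $Q$, so it contains the columns of $\partial(PX)/\partial Q_{ja}=P\,\partial X/\partial Q_{ja}$. Letting $a$ vary, we obtain a $\Phi(B_t)$-witness for column $j$ of $PX$. By Step 1, this column lies in $\Phi(B_{t+1})$. This completes the induction.

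From now on let $\Phi=\Phi(B)$ and $\rho=\dim\Phi$. We have $X\in\mathcal X(\Phi)$, so multiplication by $Q$ is not injective on the space in (7). Therefore

$$\dim\mathcal I(\Phi)<\gamma'\rho\le k\rho/2. \tag{12}$$

*Step 3: at a fixed point, $\mathcal I(\Phi)$ is large.*

Fix $v\in B$, so that $P_v\in\Phi$. Let $\mathcal M_v$ be the set of $k\times k$ matrices $M$ for which there is $\varphi\in\mathbb F^p$ with

$$P_v\,\xi M-\varphi\,\xi\in\mathcal I(\Phi)\qquad\text{for all }\xi\in\mathbb F^{1\times k}.$$

This is a linear space. We claim that it contains the local space at $v$ of every $\Phi$-witness.

If $v\in N_j$, then $e_ve_j^T\in\mathcal X(\Phi)$, and so $P_vQ_j\in\mathcal I(\Phi)$. Hence $D_v\in\mathcal M_v$, with $\varphi=0$.

Next let $u\in N_v^-$ and $\partial=\partial/\partial G_{vu}$. Then $\partial P=P_vT_{u,:}$, where $T_{u,:}$ is row $u$ of $T$. All columns of $\partial P$ thus lie in $\Phi$. Since $\Phi$ is spanned by columns of $P$, it follows that $\partial\Phi\subseteq\Phi$. Consequently

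$$P\,\partial X_a=\partial(PX_a)-(\partial P)X_a$$

has its columns in $\Phi$, that is, $\partial X_a\in\mathcal X(\Phi)$. Differentiating (8) now gives

$$P_v\,e_a^TM_u-(\partial f)\,e_a^T=-P(\partial X_a)Q\in\mathcal I(\Phi)$$

for every $a$. Hence $M_u\in\mathcal M_v$, with $\varphi=\partial f$, and the claim holds.

Since $B=H(\Phi)$, each $\mathcal M_v$ with $v\in B$ contains a matrix with no dominant eigenvalue. Choose $\rho$ nodes of $B$ whose columns $P_v$ form a basis of $\Phi$. Lemma 8.2 gives $\dim\mathcal I(\Phi)\ge k\rho/2$, which contradicts (12). ∎

**Proof of Theorems 5.1 and 6.1**

Theorem 5.1 is the case $\mathcal R=V$ of Theorem 6.1, so we prove the latter. Treat the entries of $G$ on the edges and the entries of $K$ as independent indeterminates. Write $K=[K'\ K'']$, where $K''$ is the last column. Then $K'$ has at least $2\gamma_{\mathcal R}$ columns.

We use two standard facts about fields of characteristic zero.

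- If an element of $\mathbb F$ is annihilated by every derivation of $\mathbb F$ that vanishes on a subfield, then it is algebraic over that subfield.
- If $\Omega$ is algebraically closed, an element fixed by all automorphisms of $\Omega$ that fix a subfield pointwise belongs to that subfield.

Let $\mathcal U=V\setminus\mathcal R$. The rows in $\mathcal U$ of $(I-G)T_{:,\mathcal R}$ vanish. Listing the nodes of $\mathcal R$ first, we obtain

$$T_{:,\mathcal R}=\Pi\,T_{\mathcal R\mathcal R},\qquad \Pi=\begin{bmatrix}I\\(I-G_{\mathcal U\mathcal U})^{-1}G_{\mathcal U\mathcal R}\end{bmatrix}.$$

An entry $\Pi_{ij}$ can be nonzero only if $i=j$, or if there is a walk from $j$ to $i$ whose nodes after $j$ all lie in $\mathcal U$. Hence, for every consistent $\Delta$, the matrix $\Delta\Pi$ is admissible for the sets $N_j^{\mathcal R}$.

The matrix $T_{\mathcal R\mathcal R}$ is invertible over $\mathbb R(G)$, since it equals $I$ at $G=0$. With $Q=T_{\mathcal R\mathcal R}K'$, the entries of $G$ and $Q$ are therefore independent indeterminates that generate $\mathbb F=\mathbb R(G,K')$.

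Let $\mathbb E'=\mathbb R(K',P_{\mathcal R}K')$, and let $\partial$ be a derivation of $\mathbb F$ that vanishes on $\mathbb E'$. The matrix $X=(\partial G)\Pi$ is admissible, and

$$\partial P_{\mathcal R}=PXT_{\mathcal R\mathcal R},\qquad 0=\partial(P_{\mathcal R}K')=PXQ.$$

Proposition 8.1 gives $PX=0$, so $\partial P_{\mathcal R}=0$. Thus the entries of $P_{\mathcal R}$ are algebraic over $\mathbb E'$.

The last signal removes the remaining finite ambiguity, as in [12]. Let $\Omega$ be an algebraic closure of $\mathbb R(G,K)$, and let $\sigma$ be an automorphism of $\Omega$ that fixes $\mathbb E=\mathbb R(K,P_{\mathcal R}K)$ pointwise. The entries of $\sigma(P_{\mathcal R})$ are algebraic over $\mathbb E'$, hence over $\mathbb F$. Moreover,

$$\big(\sigma(P_{\mathcal R})-P_{\mathcal R}\big)K''=0.$$

The entries of $K''$ are algebraically independent over the algebraic closure of $\mathbb F$, so $\sigma(P_{\mathcal R})=P_{\mathcal R}$. It follows that the entries of $P_{\mathcal R}$ belong to $\mathbb E$.

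There are therefore a real polynomial $\alpha$ and a real polynomial matrix $\beta$ such that

$$\alpha(K,P_{\mathcal R}K)\,P_{\mathcal R}=\beta(K,P_{\mathcal R}K),\qquad \alpha(K,P_{\mathcal R}K)\not\equiv0. \tag{13}$$

The only denominators in this identity are powers of $\det(I-G)$. It thus holds at *every* consistent matrix $\tilde G$, with entries in $\mathbb C$ or $\mathbb R(z)$, for which $I-\tilde G$ is invertible.

For almost every real $K$, the function $G\mapsto\alpha(K,P_{\mathcal R}K)$ is not identically zero. It is then nonzero at almost every complex $G$, and at a generic $G^0(z)$. At such a network, any competitor with the same data gives the same nonzero $\alpha$ and the same $\beta$. By (13), it has the same $P_{\mathcal R}$. ∎

**Proof of Theorem 5.3**

If all nodes are measured, then $b(B)=|B|$ and $h(N_i^+,B)=|N_i^+\cap B|$. So $\gamma$ is the largest in-degree, and Example 1 with Theorem 4.1 gives $k^*=\gamma$.

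For the second statement, take Example 3 with $m=\ell^2$. We have seen that $k^*\ge2\ell^2$.

Given $B$, let $c$ be its number of sinks. Let $a_j$ be the minimum of $\ell$ and the number of nodes of $B$ that lie in $A_j$ or among the sources of $A_j$. Since consecutive layers are completely connected,

$$b(B)=\min\{2\ell-1,\ a_1+a_2+c\}.$$

If $b(B)<\ell$, this formula gives $h(A_j,B)=a_j$, so $h(A_1,B)+h(A_2,B)\le b(B)$. If $b(B)\ge\ell$, then (4) and $\dim(\Phi(A_1)\cap\Phi(A_2))=1$ give $h(A_1,B)+h(A_2,B)\le b(B)+1$. In both cases the sources contribute at most $m(1+1/\ell)$ to the ratio (3).

Each of the $2\ell$ nodes of $A_1\cup A_2$ contributes at most $1$, and the sinks contribute nothing. Hence $\gamma\le\ell^2+3\ell$. ∎

**Proof of Theorem 5.4**

*Upper bound.* Fix an optimal routing. Some $b(N_i^+)$ is positive, and every family for that $i$ uses all nodes of a smallest set separating $N_i^+$ from $\mathcal C$. Hence $\kappa\ge1$.

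Fix $B$ with $\rho=b(B)>0$, and put $h_i=h(N_i^+,B)$. Let $J=\{i:h_i\ge1\}$, $m=|J|$ and $\bar h=\sum_{i\in J}h_i$. We may assume $m\ge1$. For $i\in J$, Lemma 4.1 provides a set $Z_i$ that meets every path from $N_i^+\cup B$ to $\mathcal C$, with

$$|Z_i|=b(N_i^+)+\rho-h_i.$$

Let $A_i$ be the set of nodes reached from $B$ by paths that contain no node of $Z_i$. Let $\bar A_i$ consist of $B$, $A_i$ and the out-neighbors of $A_i$. Then $A_i\cap\mathcal C=\emptyset$ and $\bar A_i\setminus A_i\subseteq Z_i$.

For $1\le t\le m$, let $U_t$ be the set of nodes in at least $t$ of the $A_i$. Let $\bar U_t$ be the set of nodes in at least $t$ of the $\bar A_i$, and put $S_t=\bar U_t\setminus U_t$.

The set $U_t$ contains no measured node, and its out-neighbors lie in $\bar U_t$. So every path from $\bar U_t$ to $\mathcal C$ meets $S_t$. As $B\subseteq\bar U_t$, we get $|S_t|\ge\rho$.

A node belongs to as many of the sets $S_1,\dots,S_m$ as it does of the sets $\bar A_i\setminus A_i$. Also, $S_\tau\subseteq\bar U_t$ for $\tau\ge t$. Therefore

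$$\sum_{\tau=t}^m|S_\tau|\le\sum_{i\in J}|Z_i\cap\bar U_t|.$$

Let $n_i(t)$ be the number of paths of $\mathcal P_i$ that meet $\bar U_t$. The other paths of $\mathcal P_i$ contain distinct nodes of $Z_i\setminus\bar U_t$, so

$$|Z_i\cap\bar U_t|\le\rho-h_i+n_i(t).$$

For $1\le t\le m+1$, define

$$Y_t=\sum_{\tau=t}^m|S_\tau|-m\rho+\bar h.$$

The two preceding inequalities give $Y_t\le\sum_{i\in J}n_i(t)$ for $t\le m$. In particular, $Y_1\le md\le\bar hd$.

Every path counted by $n_i(t)$ meets $S_t$. Taking expectations, we find

$$Y_t\le\kappa|S_t|=\kappa(Y_t-Y_{t+1}),$$

that is, $Y_{t+1}\le(1-1/\kappa)Y_t$. Since $|S_\tau|\ge\rho$ for every $\tau$, it follows that

$$\bar h-t\rho\le Y_{t+1}\le e^{-t/\kappa}\,\bar hd\qquad(1\le t\le m).$$

Take $t=\lceil\kappa\ln(2d)\rceil$. If $t\le m$, this gives $\bar h\le2t\rho$. If $t>m$, then $\bar h\le m\rho<t\rho$. Hence $\gamma\le2t$, and (5) gives the upper bound in (6).

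*Lower bound.* Let $K$ be informative with $k$ columns. Take $G$ satisfying Lemma 4.2 and the equalities of Lemma 4.1, and put $Q=TK$. For each $i$, choose $N_i'\subseteq N_i^+$ indexing a basis of $\Phi(N_i^+)$. By Lemma 4.2, the vectors $P_v\otimes Q_i^T$, for $i\in V$ and $v\in N_i'$, are linearly independent.

Keep $G$ and $Q$ fixed and introduce one variable $x_v$ per node. With $\Xi=\operatorname{diag}(x)$, set

$$P(x)=C\Xi(I-G\Xi)^{-1}=C(I-\Xi G)^{-1}\Xi.$$

Let $W$ be the matrix with columns $e_v\otimes Q_i^T$. At $x=(1,\dots,1)$, the matrix $(P(x)\otimes I_k)W$ has full column rank. So there is a row selection $R$ for which

$$\psi(x)=\det\big(R(P(x)\otimes I_k)W\big)$$

is not identically zero. By the Schur complement formula,

$$\det(I-G\Xi)^k\,\psi(x)=\det\begin{bmatrix}(I-G\Xi)\otimes I_k&W\\-R(C\Xi\otimes I_k)&0\end{bmatrix}.$$

The right side has degree at most $k$ in each $x_v$, since $x_v$ enters affinely and in only $k$ columns.

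Let $x^\nu$ be a monomial of lowest total degree in the power series of $\psi$ at $0$. Since $\det(I-G\Xi)$ has constant term $1$, this monomial also occurs on the right side. Hence $\nu_v\le k$ for all $v$.

Now apply the Laplace expansion to $\psi$, grouping the columns by $i$. It expresses $\psi$ as a linear combination, with constant coefficients, of products

$$\prod_i\det P(x)_{\mathcal C_i,N_i'},\qquad \mathcal C_i\subseteq\mathcal C,\quad|\mathcal C_i|=|N_i'|.$$

For one of these products we have $\nu=\sum_i\nu^{(i)}$, where $x^{\nu^{(i)}}$ occurs in the $i$-th factor.

Let $V_i$ be the support of $\nu^{(i)}$. The $i$-th factor remains nonzero when we set $x_v=0$ for $v\notin V_i$. After this substitution, $P(x)$ is the response of a network on the subgraph induced by $V_i$, up to column scalings and zero rows and columns. By Lemma 4.1, that subgraph contains $|N_i'|=b(N_i^+)$ vertex-disjoint paths from $N_i'$ to $\mathcal C$.

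Each node $v$ belongs to at most $\nu_v\le k$ of the sets $V_i$. These families therefore form a routing with all loads at most $k$, and $\kappa\le k^*$.

*The logarithm.* Take a complete binary tree of depth $n\ge1$, directed away from the root, and measure its leaves. For each level $0,\dots,n$, add a source with an edge to every node of that level. Then $d=2^n$.

Each level has overlap $1$ with the root, so $k^*\ge\gamma\ge n+1$.

Every out-neighborhood lies within one level. Route each of its nodes to a leaf by uniformly random downward steps; the paths of a family are then disjoint. At most two families start at any node, so the load of a node is at most $2$ plus half the load of its parent in the tree. All loads are thus at most $4$. ∎
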